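# A Short Elementary Proof for Submodular Load Balancing with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In submodular load balancing with submodular penalties, each of \(n\) elements is assigned to one of \(m\) sets or rejected, and the cost is the largest load plus the rejection penalty. All functions are normalized, nondecreasing, submodular and given by value oracles. Liu, Xing and Li obtained an \((m+1)\)-approximation by solving a convex program with the ellipsoid method and rounding its solution. We prove the same guarantee directly from diminishing returns. One pass over the elements keeps \(m+1\) fractional loads equal, and one potential function bounds their common value. The algorithm makes \(O(mn^2)\) oracle calls, and the proof uses no external theorem. For identical load functions, we shorten their argument and improve its ratio to \(\min\{m,\lceil n/m\rceil\}\), still using one submodular minimization. As a separate complement, we show that ratio \(m\) is attainable for non-identical load functions if the ellipsoid method is allowed.

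**Keywords:** load balancing; submodular function; submodular penalties; approximation algorithm

## 1. Introduction

Load balancing asks for a partition of \(n\) elements into \(m\) sets whose largest load is as small as possible. Its approximation theory goes back to Graham [1]. Bartal et al. [2] added the option of rejecting elements at a price. An instance is *homogeneous* if all sets share one load function, and *heterogeneous* if the functions may differ.

For submodular loads without rejection, Svitkina and Fleischer [3] showed that a partition into sets of nearly equal size has ratio \(\min\{m,\lceil n/m\rceil\}\) in the homogeneous setting. Wei et al. [4] obtained ratio \(m\) in the heterogeneous setting by rounding a convex relaxation.

Liu, Xing and Li [5] combined submodular loads with a submodular penalty. Their main result is a polynomial-time \((m+1)\)-approximation in the heterogeneous setting [5, Theorem 2]. They also gave a combinatorial \(\min\{m,\lceil n/m\rceil+1\}\)-approximation in the homogeneous setting [5, Theorem 5].

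Their proof of the main result, which follows the approach of [4], is the simplest earlier proof we know. Its rounding step is short, but it rests on three results: the greedy formula for optimization over a polymatroid, the convexity of the Lovász extension [6], and exact convex optimization by the ellipsoid method [7].

In this paper, we obtain the same guarantee by a different algorithm whose analysis needs none of these results. We treat rejection as one more set, with load \(m\) times the penalty, and keep all \(m+1\) fractional loads equal while the elements are placed. No relaxation is solved, and no submodular function is minimized.

Two ingredients come from earlier work. Raising several variables so that each adds the same cost is the greedy step of Koufogiannakis and Young [8]. Charging the growth of a Lovász extension to its restriction to an optimal set appears in Wang and Wong [9, Section 4.2]. Both papers minimize a sum, and applying the covering theorem of [8] to the total load plus the penalty gives only ratio \(m(m+1)\) here. Our observation is that equal increments bound *each* load by the optimal sum. The weight \(m\) on the penalty then gives exactly \(m+1\). We prove everything we need from these ideas.

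Table 1 lists the results. Theorems 1 and 3 recover the two guarantees of [5]. Theorem 2 answers the question in [5, Section 5] of whether \(m+1\) can be improved, and is not used in the other proofs.

**Table 1.** Ratios and the tools behind them.

| Setting | Source | Ratio | Tools |
|---|---|---|---|
| Heterogeneous | [5] | \(m+1\) | greedy formula, convexity, ellipsoid method |
| Heterogeneous | Theorem 1 | \(m+1\) | diminishing returns only |
| Heterogeneous | Theorem 2 | \(m\) | as in [5] |
| Homogeneous | [5] | \(\min\{m,\lceil n/m\rceil+1\}\) | submodular minimization, search over two targets |
| Homogeneous | Theorem 3 | \(\min\{m,\lceil n/m\rceil\}\) | submodular minimization, sorting |

Section 2 fixes the notation. Sections 3 and 4 treat the heterogeneous and homogeneous settings, and Section 5 concludes.

## 2. Preliminaries

Let \(V\) be a set of \(n\) elements. A function \(g:2^V\to\mathbb R_{\ge0}\) is *polymatroid* if it is

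- normalized: \(g(\emptyset)=0\);
- nondecreasing: \(g(S)\le g(T)\) for \(S\subseteq T\);
- submodular: \(g(S)+g(T)\ge g(S\cup T)+g(S\cap T)\) for all \(S,T\).

Write \(g(v\mid S)=g(S\cup\{v\})-g(S)\). Submodularity gives *diminishing returns*: \(g(v\mid S)\ge g(v\mid T)\) whenever \(S\subseteq T\) and \(v\notin T\).

An instance consists of polymatroid functions \(f_1,\dots,f_m\) and \(\pi\) on \(V\), where \(1\le m\le n\). We seek a partition \((A_1,\dots,A_m,R)\) of \(V\), with empty parts allowed, that minimizes
\[
\max_i f_i(A_i)+\pi(R).
\]
The functions are given by value oracles. Statements about polynomial time assume rational values, and their largest encoding length counts as part of the input size.

Fix an optimal partition \((A_1^*,\dots,A_m^*,R^*)\), and put
\[
a^*=\max_i f_i(A_i^*),\qquad r^*=\pi(R^*),\qquad \mathrm{OPT}=a^*+r^*.
\]

## 3. Heterogeneous Setting

Let \(I_S\) be the characteristic vector of \(S\subseteq V\), and let \(I_v=I_{\{v\}}\). For \(x\in\mathbb R_{\ge0}^V\), write \(\{x>t\}=\{u\in V:x(u)>t\}\), and let \(x|_S\) be \(x\) with its coordinates outside \(S\) set to zero.

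**Definition 1** (Lovász extension [6]). For a polymatroid function \(g\) and \(x\in\mathbb R_{\ge0}^V\), let
\[
\hat g(x)=\int_0^\infty g(\{x>t\})\,dt .
\]

Directly from the definition, \(\hat g\) is nondecreasing and \(\hat g(I_S)=g(S)\). If \(x(v)=0\), raising this coordinate to \(s\) adds \(v\) to exactly the level sets with \(0\le t<s\). Hence
\[
\hat g(x+sI_v)-\hat g(x)=\int_0^s g(v\mid\{x>t\})\,dt. \tag{1}
\]

We give the rejected set the index \(0\), and put
\[
g_0=m\pi,\qquad g_i=f_i\quad(1\le i\le m),\qquad A_0^*=R^*.
\]

**Theorem 1.** *For polymatroid functions \(f_1,\dots,f_m,\pi\), Algorithm 1 returns a partition with*
\[
\max_i f_i(A_i)\le m\,\mathrm{OPT}\qquad\text{and}\qquad \pi(R)\le \mathrm{OPT}.
\]
*It is therefore an \((m+1)\)-approximation. It runs in polynomial time, using \(O(mn^2)\) oracle calls and arithmetic operations.*

---

**Algorithm 1:** Equal loads.

1. Set \(L=0\), and set \(x_i=0\) and \(A_i=\emptyset\) for \(i=0,\dots,m\).
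2. For each \(v\in V\), in any order:
   - Set \(L=\min_{0\le i\le m}\hat g_i(x_i+I_v)\), and let \(k\) attain the minimum.
   - Put \(v\) in \(A_k\), and set \(x_k(v)=1\).
   - For each \(i\ne k\), set \(x_i(v)\) to the least value in \([0,1]\) that makes \(\hat g_i(x_i)=L\).
3. Output \((A_1,\dots,A_m,R)\), where \(R=A_0\).

---

**Proof.** *The loads stay equal.* Suppose that every \(\hat g_i(x_i)\) equals \(L\) before an iteration, as holds initially. The new value of \(L\) lies between \(\hat g_i(x_i)\) and \(\hat g_i(x_i+I_v)\) for every \(i\). Since (1) is continuous in \(s\), the required values \(x_i(v)\) exist, and again every \(\hat g_i(x_i)\) equals \(L\).

*The common load is small.* Consider the potential
\[
\Phi=\sum_{i=0}^m\hat g_i\bigl(x_i|_{A_i^*}\bigr).
\]
Initially \(L=\Phi=0\). In the iteration for \(v\), let \(i\) be the index with \(v\in A_i^*\). Let \(X_t=\{x_i>t\}\) before the iteration, and let \(s\) be the value given to \(x_i(v)\). Only the \(i\)th term of \(\Phi\) changes. By (1) and diminishing returns, the increments satisfy
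\[
\Delta L=\int_0^s g_i(v\mid X_t)\,dt\ \le\ \int_0^s g_i(v\mid X_t\cap A_i^*)\,dt=\Delta\Phi. \tag{2}
\]
Thus \(L\le\Phi\) throughout. At the end, \(I_{A_i}\le x_i\) and \(x_i|_{A_i^*}\le I_{A_i^*}\) for all \(i\). So for every \(k=0,\dots,m\),
\[
g_k(A_k)\le \hat g_k(x_k)=L\le\Phi\le\sum_{i=0}^m g_i(A_i^*)\le mr^*+ma^*=m\,\mathrm{OPT}.
\]
For \(k\ge1\) this is the load bound, and for \(k=0\) it is the penalty bound.

*Running time.* On \([0,1]\), the function (1) is piecewise linear in \(s\) with at most \(n\) pieces. Its breakpoints are coordinates of \(x\), and each slope is a difference of two oracle values. If the coordinates are kept sorted, an iteration takes \(O(mn)\) oracle calls and operations.

To bound the size of the numbers, scale all functions by a common denominator of the values queried during the run. This leaves the vectors \(x_i\) unchanged and makes the slopes integers bounded by some \(M\ge1\) of polynomial encoding length. If all coordinates are multiples of \(1/D\) before an iteration, so are the new \(L\) and the loads at the breakpoints. Each of the \(m\) equations is then solved with at most one division, by a positive slope. The common denominator thus grows by a factor of at most \(M^m\) per iteration, and never exceeds \(M^{mn}\). \(\square\)

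**Remark 1.** Algorithm 1 is online: it places each element irrevocably and queries only sets of elements already seen.

Its guarantee also holds against the fractional optimum, as the one in [5] does. Let \(y(v)\ge0\) be the increase of \(L\) in the iteration for \(v\). For any \(i\) and \(S\), use (2) with \(S\) in place of \(A_i^*\) and sum over \(v\in S\). This gives \(\sum_{v\in S}y(v)\le g_i(S)\). Integrating over level sets gives \(y\cdot w\le\hat g_i(w)\) for all \(w\ge0\). So for nonnegative vectors with \(w_0+\dots+w_m\ge I_V\),
\[
L\le\sum_{i=0}^m y\cdot w_i\le m\Bigl(\max_{i\ge1}\hat f_i(w_i)+\hat\pi(w_0)\Bigr),
\]
while the output costs at most \((1+1/m)L\).

We now turn to the complement, which uses heavier tools to obtain a better ratio. Consider the cost allocation relaxation of Chekuri and Ene [10]:
\[
C=\min\Bigl\{\sum_{i=1}^m\hat f_i(x_i)+\hat\pi(z)\ :\ \sum_{i=1}^m x_i+z=I_V,\quad x_1,\dots,x_m,z\ge0\Bigr\}. \tag{3}
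\]
For submodular functions given by value oracles, the ellipsoid method finds an exact optimal solution of (3) in polynomial time [7,10]. We round using the supports of the \(x_i\), in the spirit of Hochbaum's linear programming approach to set cover [11].

**Theorem 2.** *Let \(f_1,\dots,f_m,\pi\) be polymatroid, and let \((x_1,\dots,x_m,z)\) be optimal for (3). Reject \(R=\{v:z(v)=1\}\), and put every other element \(v\) in any \(A_i\) with \(x_i(v)>0\). This partition costs at most \(ma^*+r^*\), and so gives a polynomial-time \(m\)-approximation.*

**Proof.** Fix \(k\in\{1,\dots,m\}\), and let \(S=\{x_k>0\}\). Then \(A_k\subseteq S\) and \(S\cap R=\emptyset\). Choose \(\varepsilon>0\) so small that \(x_k\ge\varepsilon\) on \(S\) and \((1+\varepsilon)z\le1\) outside \(R\).

Multiply all the vectors by \(1+\varepsilon\), which changes the objective to \((1+\varepsilon)C\). The scaled \(x_k\) has level set \(S\) for \(0\le t<\varepsilon\), and the scaled \(z\) has level set \(R\) for \(1\le t<1+\varepsilon\). Subtracting \(\varepsilon I_S\) from the first and \(\varepsilon I_R\) from the second removes exactly these two layers. This lowers the objective by \(\varepsilon(f_k(S)+\pi(R))\).

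Since \(S\) and \(R\) are disjoint, the vectors still sum to at least \(I_V\). Lowering coordinates restores equality without increasing the objective. Optimality therefore gives
\[
C\le(1+\varepsilon)C-\varepsilon\bigl(f_k(S)+\pi(R)\bigr).
\]
Hence \(f_k(A_k)+\pi(R)\le C\) for every \(k\). Finally, the optimal partition gives a feasible solution of (3), so \(C\le ma^*+r^*\). \(\square\)

## 4. Homogeneous Setting

Suppose now that \(f_1=\dots=f_m=f\). We use one external result: a submodular function given by a value oracle can be minimized over all subsets by a combinatorial, strongly polynomial algorithm [12,13].

As in [5], we apply it to
\[
w(S)=f(V\setminus S)+\pi(S).
\]
This function is submodular because complementation exchanges unions and intersections. We replace the decision procedure and the search over two targets in [5] by \(n+1\) explicit rejected sets, each followed by the even split of [3].

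**Theorem 3.** *For identical polymatroid load functions and a polymatroid penalty, Algorithm 2 is a combinatorial polynomial-time algorithm with ratio \(\min\{m,\lceil n/m\rceil\}\le\lceil\sqrt n\,\rceil\).*

---

**Algorithm 2:** Reject and split evenly.

1. Number the elements so that \(f(\{v_1\})\le\dots\le f(\{v_n\})\). Let \(R_j=\{v_{j+1},\dots,v_n\}\) for \(j=0,\dots,n\).
2. Compute a minimizer \(Q\) of \(w\).
3. For each \(R\in\{Q,R_0,\dots,R_n\}\), reject \(R\) and split \(V\setminus R\) into \(m\) sets of at most \(\lceil n/m\rceil\) elements each.
4. Output the cheapest of these partitions.

---

**Proof.** A polymatroid function is subadditive. So the partition that rejects \(Q\) costs at most
\[
w(Q)\le w(R^*)\le\sum_{i=1}^m f(A_i^*)+r^*\le ma^*+r^*.
\]
One of the sets \(R_j\) equals \(\{v:f(\{v\})>a^*\}\). The optimal partition must reject all its elements, so \(\pi(R_j)\le r^*\). Every other element has \(f(\{v\})\le a^*\). By subadditivity, the partition that rejects this \(R_j\) costs at most \(\lceil n/m\rceil a^*+r^*\).

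The output satisfies both bounds, which proves the ratio. The algorithm performs one sort, one submodular minimization and \(n+2\) evaluations of a partition. \(\square\)

**Remark 2.** Submodular minimization is inherent in Theorem 3 and in [5, Theorem 5], because both promise an optimal solution when \(m=1\). Indeed, let \(h\) be any submodular function with \(h(\emptyset)=0\), and let \(K=\max_v|h(V)-h(V\setminus\{v\})|\). Then \(f(S)=K|S|\) and \(\pi(S)=h(S)+K|S|\) are polymatroid, and rejecting \(R\) costs \(h(R)+Kn\).

If the candidate \(Q\) is replaced by the output of Algorithm 1, we obtain ratio \(\min\{m+1,\lceil n/m\rceil\}=O(\sqrt n)\) with no external result.

## 5. Conclusions and Future Work

For polymatroid loads and penalties, the \((m+1)\)-approximation follows from keeping the fractional loads equal and applying diminishing returns once, in (2). The homogeneous guarantee follows from comparing two candidate rejected sets with the optimum.

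Ratio \((1-\varepsilon)m\) cannot be achieved with polynomially many queries when \(\varepsilon>0\) is fixed and \(m=o(\sqrt{n/\log n})\); see [4] and [5, Corollary 1]. Theorem 2 matches this bound, but it relies on the ellipsoid method. We leave open whether a combinatorial algorithm attains ratio \(m\) in the heterogeneous setting with penalties.
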